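\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hi}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\{#1\mid #2\}}
\newcommand{\persp}[1]{\widetilde{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\card}{card}
\newcommand{\cdom}{\overline{\dom}\,}
\setlist[enumerate]{label=\normalfont(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
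\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{\Large\textbf{Computation of the proximity operator\\ for perspective functions with coupled scales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice\~no-Arias and Vivar-Vargas reduced the proximity operator of a perspective function to one scalar equation. We extend their formula to sums and integrals of perspective functions whose scales are coupled by an arbitrary proper lower semicontinuous convex function. The scalar equation then becomes a variational inequality, possibly in infinite dimension. Our main result is that the proximity operator can still be computed to relative accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ calls to the proximity operator of each base function. The constant is absolute: it depends neither on the number of terms, nor on the coupling, nor on any regularity of the functions. We give examples from optimal transport and entropic penalization.
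\end{abstract}

\section{Introduction}
\label{sec:1}
This paper deals with the proximity operator of functions such as
\begin{equation}
\label{e:model}
(x,\eta)\mapsto\sum_{i=1}^m\persp{f_i}(x_i,\eta_i)+g(\eta)
\qquad\text{and}\qquad
(x,\eta)\mapsto\int_\Omega\persp{f_\omega}\big(x(\omega),\eta(\omega)\big)\,d\pi(\omega)+g(\eta),
\end{equation}
where $\persp f$ is the perspective \cite{Rock66} of a convex function $f$ on a real Hilbert space and the convex function $g$ couples the scales. In dynamic optimal transport \cite{BB00} the scale is a density, subject to mass constraints and penalties. In transport on graphs \cite{Maas11} the scales of adjacent edges depend on a common variable. Coupled scales also occur in robust statistics \cite{CM20} and in structured sparsity \cite{MMP13}.

For a single perspective, the proximity operator is computed in \cite[Theorem~3.1]{CM18} when $\dom f^*$ is open and in \cite[Proposition~2.3]{CM20} when $f$ is radial. Both restrictions are removed in \cite[Theorem~3.1]{BV23}: up to a test for $\mu=0$, it is enough to solve
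\begin{equation}
\label{e:scalar}
\mu=\eta+\gamma f^*\Big(\prox_{\frac{\mu}{\gamma}f^*}\Big(\frac{x}{\gamma}\Big)\Big).
\end{equation}
Scalar reductions are also known for one perspective with a nonlinear scaling \cite{BCS23} and for related projections \cite{BBW22,BV24,FGH21}. Integrals without coupling are treated pointwise in \cite[Proposition~3.9]{CM18}. None of these results applies to \eqref{e:model}, where the scales cannot be found one at a time and nested bisection has a cost exponential in $m$. General methods for separable convex minimization are available, but their bounds depend on the size of the problem. For linear constraints, they are polynomial in the input size and the largest subdeterminant in \cite{HS90}, and polynomial in the input size in \cite{Chub16}. The closest result we know of is \cite[Theorem~1.2]{DJLPY22}, which minimizes a sum of Lipschitz convex functions having $m$ arguments in total with $O(m\ln(m/\varepsilon))$ subgradients. This cost per term is unbounded as $m\to+\infty$, and the functions which arise from \eqref{e:model} need not be Lipschitz.

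Our aim is to show that, as far as the base functions are concerned, coupling costs only an absolute constant factor. We first give a formula for the proximity operator which requires no qualification condition and contains those of \cite{BV23} and \cite{BCS23}. We then give an algorithm which evaluates the right-hand side of \eqref{e:scalar} at most $800\ln(3/\varepsilon)$ times per base function. For instance, if $f_\omega\ge f_\omega(0)=0$, it returns the proximity operator of \eqref{e:model} at $(x,\eta)$ with error at most $\varepsilon\|x\|$, whatever $\Omega$, $g$, $\eta$, and the step size are. The rest of the work consists of $O(\ln(3/\varepsilon))$ auxiliary convex problems which involve neither the base functions nor the space of $x$. We bound the number of these problems, not the cost of solving them.

Section~\ref{sec:2} collects notation and auxiliary results. The formula and the algorithm are in Section~\ref{sec:3}, and Section~\ref{sec:4} contains examples.

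\section{Notation and preliminaries}
\label{sec:2}
\subsection{Notation}
We follow \cite{BC17}. The spaces $\Hi$ and $\GG$ are real Hilbert spaces, and $\Gamma_0(\Hi)$ is the set of proper lower semicontinuous convex functions from $\Hi$ to $\RX$. For $f\in\Gamma_0(\Hi)$, we write $f^*$, $\partial f$, $\rec f$, and $\prox_f$ for its conjugate, subdifferential, recession function, and proximity operator. The indicator function of a set $C$ is $\iota_C$ and the projector onto it is $P_C$. We agree that
\begin{equation}
0f=\iota_{\cdom f},\qquad\text{so that}\qquad\prox_{0f}=P_{\cdom f},
\end{equation}
whereas $0\cdot(+\infty)=0$ for numbers. The Dirac mass at $s$ is $\mathsf d_s$, and $2^\Z=\menge{2^l}{l\in\Z}$.

Throughout, $(\Omega,\mathcal F,\pi)$ is a $\sigma$-finite measure space, $\XX=L^2(\Omega;\Hi)$, $L^2=L^2(\Omega;\R)$, and $L^2_+$ is the cone of nonnegative elements of $L^2$. Measurability of $\Hi$-valued maps is meant in the strong sense, and relations between functions on $\Omega$ hold almost everywhere. A finite set $\Omega$ carries the counting measure.

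\subsection{Perspective functions and properties}
The perspective of $f\in\Gamma_0(\Hi)$ is defined by $\persp f(x,t)=tf(x/t)$ if $t>0$, $\persp f(x,0)=(\rec f)(x)$, and $\persp f(x,t)=+\infty$ if $t<0$. By \cite[Proposition~2.3]{Comb18}, $\persp f\in\Gamma_0(\Hi\oplus\R)$ and
\begin{equation}
\label{e:sup}
(\forall x\in\Hi)(\forall t\in\RP)\quad
\persp f(x,t)=\sup_{a\in\dom f^*}\big(\scal{x}{a}-tf^*(a)\big)=(tf^*)^*(x).
\end{equation}
We fix a family $(f_\omega)_{\omega\in\Omega}$ in $\Gamma_0(\Hi)$ with the following two properties.
\begin{itemize}
\item[(A1)] For all measurable $x\colon\Omega\to\Hi$ and $t\colon\Omega\to\RP$, the quantities $\persp{f_\omega}(x(\omega),t(\omega))$, $f_\omega^*(x(\omega))$, and $\prox_{t(\omega)f_\omega^*}x(\omega)$ are measurable in $\omega$.
\item[(A2)] There exist $z\in L^\infty(\Omega;\Hi)$ and $z^*\in\XX$ such that $\omega\mapsto f_\omega(z(\omega))$ and $\omega\mapsto f^*_\omega(z^*(\omega))$ belong to $L^2$.
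\end{itemize}
Both are automatic if $\Omega$ is finite. Property (A1) also holds if $f_\omega$ does not depend on $\omega$, since $\prox_{tf^*}x$ is nonexpansive in $x$ and continuous in $t\in\RP$ \cite[Proposition~23.31 \& Theorem~23.48]{BC17}. Property (A2) holds for such a family if $\pi(\Omega)<+\infty$, and it holds with $z=z^*=0$ whenever $f_\omega\ge f_\omega(0)=0$.

\begin{definition}
\label{d:F}
Let $h\in\Gamma_0(\GG\oplus L^2)$ be such that $\dom h\subset\GG\times L^2_+$. The \emph{coupled perspective} associated with $h$ is
\begin{equation}
\label{e:F}
F\colon\XX\times\GG\to[-\infty,+\infty]\colon(x,y)\mapsto\inf_{t\in L^2_+}\Big(h(y,t)+\int_\Omega\persp{f_\omega}\big(x(\omega),t(\omega)\big)\,d\pi(\omega)\Big).
\end{equation}
It is \emph{exact} if $F\in\Gamma_0(\XX\oplus\GG)$ and the infimum is attained at every point of $\dom F$.
\end{definition}

\begin{lemma}
\label{l:exact}
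The integral in \eqref{e:F} is well defined in $\RX$, and $F$ is exact provided that
\begin{equation}
\label{e:growth}
(\exists\,\chi\in\RPP)(\forall(v,t)\in\dom h)\quad\|t\|\le\chi(1+\|v\|).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:sup}, the integrand is at least $\scal{x(\omega)}{z^*(\omega)}-t(\omega)f_\omega^*(z^*(\omega))$, whose integral is a continuous linear form in $(x,t)$. Subtracting this minorant and using Fatou's lemma, we see that the convex function $H(x,y,t)$ under the infimum is lower semicontinuous, hence weakly lower semicontinuous, and does not take the value $-\infty$. It is finite at $(tz,y,t)$ for every $(y,t)\in\dom h$.

Let $(x_n,y_n)\to(x,y)$ and suppose that $H(x_n,y_n,t_n)\to\xi<+\infty$. By \eqref{e:growth}, $(t_n)$ has a weak sequential cluster point $t$, and $H(x,y,t)\le\xi$. With $(x_n,y_n)\equiv(x,y)$, this shows that the infimum is attained, so that the convex function $F$ is proper. With general sequences, it shows that $F$ is lower semicontinuous.
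\end{proof}

\subsection{Preliminaries on proximity operators}
In this subsection $f\in\Gamma_0(\Hi)$, $\gamma\in\RPP$, and $x\in\Hi$. For $t\in\RP$ and $a\in\dom f^*$, set
\begin{equation}
\label{e:ulE}
\begin{aligned}
u(t)&=\prox_{\frac t\gamma f^*}\Big(\frac x\gamma\Big),&\qquad
E(t)&=\scal{x}{u(t)}-\frac\gamma2\|u(t)\|^2-t\lambda(t),\\
\lambda(t)&=f^*(u(t)),&
\ell_a(t)&=\scal{x}{a}-\frac\gamma2\|a\|^2-tf^*(a).
\end{aligned}
\end{equation}
Note that $\lambda(t)$ is finite for $t>0$, while $\lambda(0)$ may be $+\infty$.

\begin{lemma}[{\cite[Lemma~3.3]{BCS23}}]
\label{l:lambda}
The function $\lambda\colon\RP\to\RX$ is nonincreasing and continuous.
\end{lemma}

The next lemma exhibits $-\lambda$ as the derivative of a convex function. This point of view is that of \cite{BBW22,FGH21}.

\begin{lemma}
\label{l:E}
The following hold:
\begin{enumerate}
\item\label{l:Ei} For $t\ge0$, $E(t)=\min_{p\in\Hi}\big(\persp f(p,t)+\|p-x\|^2/(2\gamma)\big)$, and the minimizer is $x-\gamma u(t)$.
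\item\label{l:Eii} For $t\ge0$, $a\in\dom f^*$, and $z\in\dom f$,
\[
\ell_a(t)+\frac\gamma2\|u(t)-a\|^2\le E(t)\le tf(z)+\frac{1}{2\gamma}\|tz-x\|^2.
\]
\item\label{l:Eiii} $E$ is convex and $E'=-\lambda$ on $\RP$, where $E'(0)$ is the right derivative.
\item\label{l:Eiv} Suppose that $b\in\RPP$ and $a=u(b)$, or that $b=+\infty$ and $a\in\partial f(0)$. Then, on $[0,b]\cap\R$, the function $E-\ell_a$ is nonincreasing and takes its values in $[0,\|x-\gamma a\|^2/(2\gamma)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:Ei}: By \eqref{e:sup} and Moreau's decomposition, the minimizer is $p=x-\gamma u(t)$, and $u(t)$ is a subgradient of $(tf^*)^*$ at $p$. The Fenchel--Young identity gives $\persp f(p,t)=\scal{p}{u(t)}-t\lambda(t)$, whence the value.

\ref{l:Eii}: For the first inequality, use $\persp f(p,t)\ge\scal pa-tf^*(a)$ at $p=x-\gamma u(t)$. For the second, take $p=tz$ in \ref{l:Ei}.

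\ref{l:Eiii}: By \ref{l:Ei}, $E$ is a marginal of a convex function. If $\lambda(s)<+\infty$, then \ref{l:Eii} with $a=u(s)$ gives $E(t)\ge E(s)-\lambda(s)(t-s)$ for every $t\ge0$. Therefore
\begin{equation}
\label{e:slopes}
0\le s<t\quad\Rightarrow\quad-\lambda(s)\le\frac{E(t)-E(s)}{t-s}\le-\lambda(t),
\end{equation}
and we conclude with Lemma~\ref{l:lambda}.

\ref{l:Eiv}: We have $f^*(a)\le\lambda(t)$ for $t\le b$. In the first case this follows from Lemma~\ref{l:lambda}, and in the second case $a$ minimizes $f^*$. Thus \eqref{e:slopes} shows that $E-\ell_a$ is nonincreasing. By \ref{l:Eii}, it is nonnegative and its value at $0$ is at most $\|x\|^2/(2\gamma)-\ell_a(0)=\|x-\gamma a\|^2/(2\gamma)$.
\end{proof}

\subsection{Preliminaries on grids}
Linear interpolation overestimates a convex function. The first lemma says that Jensen's inequality survives this error if the measure is more spread out than the cell. Its proof is the classical test for the convex order; see \cite[Section~3.A]{SS07}.

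\begin{lemma}
\label{l:jensen}
Let $0\le\alpha<\beta$ and let $\zeta$ be a finitely supported probability measure on $\RP$ with mean $\xi\in[\alpha,\beta]$. Suppose that $\int|s-k|\,d\zeta(s)\ge\beta-\alpha$ for every $k\in[\alpha,\beta]$. Then every convex function $\psi\colon\RP\to\R$ satisfies
\begin{equation}
\label{e:jensen}
\frac{\beta-\xi}{\beta-\alpha}\psi(\alpha)+\frac{\xi-\alpha}{\beta-\alpha}\psi(\beta)\le\int\psi\,d\zeta.
\end{equation}
\end{lemma}
\begin{proof}
On the finite set made of $\alpha$, $\beta$, and the support of $\zeta$, the function $\psi$ coincides with an affine function plus a nonnegative combination of functions $|\cdot-k|$. Affine functions give equality in \eqref{e:jensen}, so we may take $\psi=|\cdot-k|$. If $k\in[\alpha,\beta]$, the left-hand side is at most $\beta-\alpha$ and the hypothesis applies. Otherwise it equals $|\xi-k|$ and Jensen's inequality applies.
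\end{proof}

Next, we construct nested grids which follow an arbitrary sequence and gain a bounded number of points per step. The step sizes $S$ are updated in the order in which a binary counter updates its digits.

\begin{lemma}
\label{l:grid}
Let $0<\tau_0\le c<+\infty$ and let $(\tau_n)_{n\ge1}$ be a sequence in $\RP$. Define $\zeta_0=(\mathsf d_0+\mathsf d_{2\tau_0})/2$, $\zeta_n=(\zeta_{n-1}+\mathsf d_{\tau_n})/2$ for $n\ge1$, and
\[
U_n\colon k\mapsto\int|s-k|\,d\zeta_n(s),\qquad\rho_n=U_n(\tau_n),\qquad L_n=\sum_{j=1}^n\rho_j\qquad(n\ge0).
\]
Set $\mathcal S_0=\menge{S\in2^\Z}{\rho_0/4<S\le c}$ and, for $n\ge1$,
\[
\mathcal S_n=\menge{S\in2^\Z}{S>\rho_n/4\text{ and }\left]L_{n-1},L_n\right]\text{ contains an odd multiple of }S}.
\]
Finally, set
\begin{equation}
\label{e:grid}
M_n=\{0,c\}\cup\bigcup_{j=0}^n\;\bigcup_{S\in\mathcal S_j}\menge{s\in S\Z\cap[0,c]}{|s-\tau_j|<13S},
\end{equation}
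which depends only on $c,\tau_0,\ldots,\tau_n$. Then the following hold:
\begin{enumerate}
\item\label{l:gridi} $\card M_0\le2+26\log_2(8c/\tau_0)$ and $\card(M_n\setminus M_{n-1})\le78$ for $n\ge1$.
\item\label{l:gridii} If $\alpha<\beta$ are consecutive points of $M_n$ and $k\in[\alpha,\beta]$, then $\beta-\alpha\le U_n(k)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $U_0=\max\{\tau_0,|\cdot-\tau_0|\}$ and $\rho_0=\tau_0$. Moreover, $U_{n+1}=(U_n+|\cdot-\tau_{n+1}|)/2$, $\rho_{n+1}=U_n(\tau_{n+1})/2$, and $U_n$ is $1$-Lipschitz. Hence, for every $n\ge0$ and $k\in\R$,
\begin{equation}
\label{e:U}
U_n(k)\ge\max\Big\{\rho_n,\frac{|k-\tau_n|}{2}\Big\},\qquad
U_n(k)\le U_{n+1}(k)+\rho_{n+1},\qquad
0<\rho_n\le2\rho_{n+1}.
\end{equation}

\ref{l:gridi}: Each pair $(j,S)$ contributes at most $26$ points to \eqref{e:grid}, and $\card\mathcal S_0\le\log_2(8c/\tau_0)$. Let $n\ge1$. At most two powers of $2$ lie in $\left]\rho_n/4,\rho_n\right[$. If $\mathcal S_n$ contained $S$ and $S'$ with $\rho_n\le S<S'$, then the half-open interval $\left]L_{n-1},L_n\right]$, of length $\rho_n\le S$, would contain both an odd and an even multiple of $S$. This is impossible, so $\card\mathcal S_n\le3$.

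\ref{l:gridii}: Let $S\in2^\Z$ satisfy $2S\le U_n(k)<4S$, and suppose that $\beta-\alpha>S$. In particular, $S<c$. Let $j$ be the largest index in $\{1,\ldots,n\}$ such that $\left]L_{j-1},L_j\right]$ contains an odd multiple of $S$, with $j=0$ if there is none. Since $\left]L_j,L_n\right]$ contains no odd multiple of $S$, we have $L_n-L_j<2S$.

If $j=n$, then $\rho_j\le U_n(k)<4S$. If $j<n$, then $\rho_j\le2\rho_{j+1}\le2(L_n-L_j)<4S$. In both cases $S\in\mathcal S_j$. Furthermore, \eqref{e:U} gives
\[
|k-\tau_j|\le2U_j(k)\le2\big(U_n(k)+L_n-L_j\big)<12S.
\]
The set $S\Z\cap\left]\alpha,\beta\right[$ is nonempty, and a point $s$ of it nearest to $k$ satisfies $|s-k|\le S$. Thus $|s-\tau_j|<13S$ and $s\in M_n$, which contradicts the choice of $\alpha$ and $\beta$. Hence $\beta-\alpha\le S\le U_n(k)/2$.
\end{proof}

The last lemma provides a starting point. It is an approximate form of the competitive optimality of log-optimal portfolios \cite{BC80}.

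\begin{lemma}
\label{l:start}
Let $D\subset L^2_+$ be nonempty, bounded, and convex, let $w\ge0$ be integrable with $W=\int w\,d\pi>0$, and let $\delta\in\left]0,1/4\right]$. Then there exists $t_0\in D$ such that
\begin{equation}
\label{e:start}
(\forall t\in D)\quad\int_{\{\delta t>t_0\}}w\,d\pi\le5\delta W.
\end{equation}
\end{lemma}
\begin{proof}
Write $\nu(A)=\int_Aw\,d\pi$. Choose $\bar t\in D$ and then $R\in\RPP$ so that the set $A=\{\bar t\ge1/R,\ 0<w\le R\}$ satisfies $\nu(A)\ge\sup_{t\in D}\nu(\{t>0\})-\delta W$. For $t\in D$, the function $(t+\bar t)/2\in D$ is strictly positive on $A\cup\{t>0\}$. Hence
\begin{equation}
\label{e:outA}
(\forall t\in D)\quad\nu(\{t>0\}\setminus A)\le\delta W.
\end{equation}
Since $\bar t\in L^2$, $A$ has finite measure. Therefore $B\colon t\mapsto\int_Aw\ln t\,d\pi$ is bounded from above on $D$ and finite at $\bar t$. Take $t_0\in D$ with $B(t_0)\ge\sup B(D)-\delta W$. Then $t_0>0$ on $A$ and, for every $t\in D$, comparison with $(1-\delta)t_0+\delta t$ gives
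\[
\delta W\ge\int_Aw\ln\Big(1-\delta+\frac{\delta t}{t_0}\Big)d\pi\ge W\ln(1-\delta)+(\ln2)\,\nu(A\cap\{\delta t>t_0\}).
\]
As $-\ln(1-\delta)\le4\delta/3$, we get $\nu(A\cap\{\delta t>t_0\})\le4\delta W$. Adding \eqref{e:outA} yields \eqref{e:start}.
\end{proof}

\section{Main results}
\label{sec:3}
In this section $F$ is an exact coupled perspective, $\gamma\in\RPP$, and $(x,y)\in\XX\times\GG$. For each $\omega$, the functions in \eqref{e:ulE} are formed with $f_\omega$ and $x(\omega)$, and they are applied pointwise. Thus, for $t\in L^2_+$,
\begin{equation}
\label{e:eval}
u(t)\colon\omega\mapsto\prox_{\frac{t(\omega)}{\gamma}f_\omega^*}\Big(\frac{x(\omega)}{\gamma}\Big)
\quad\text{and}\quad
\lambda(t)\colon\omega\mapsto f_\omega^*\big(u(t)(\omega)\big).
\end{equation}
By (A1), (A2), and Lemma~\ref{l:E}\ref{l:Eii}, $u(t)\in\XX$ and $E(t)$ is integrable. We set
\begin{equation}
\label{e:J}
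(\forall(v,t)\in\dom h)\quad J(v,t)=h(v,t)+\frac1{2\gamma}\|v-y\|^2+\int E(t)\,d\pi.
\end{equation}

\begin{theorem}
\label{t:formula}
Consider the problem of finding $(q,\mu)\in\dom h$ such that
\begin{equation}
\label{e:VI}
(\forall(v,t)\in\dom h)\quad\frac1\gamma\scal{y-q}{v-q}+\int\lambda(\mu)(t-\mu)\,d\pi+h(q,\mu)\le h(v,t).
\end{equation}
Then the following hold:
\begin{enumerate}
\item\label{t:fi} The solutions to \eqref{e:VI} are the minimizers of $J$.
\item\label{t:fii} A solution exists: if $(p,q)=\prox_{\gamma F}(x,y)$ and $\mu$ attains the infimum defining $F(p,q)$, then $(q,\mu)$ is one.
\item\label{t:fiii} For every $(v,t)\in\dom h$,
\[
\|(x-\gamma u(t),v)-\prox_{\gamma F}(x,y)\|^2\le2\gamma\big(J(v,t)-\min J\big).
\]
\item\label{t:fiv} For every solution $(q,\mu)$ to \eqref{e:VI},
\begin{equation}
\label{e:prox}
\prox_{\gamma F}(x,y)=\big(x-\gamma u(\mu),q\big).
\end{equation}
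\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:fi}: Let $(q,\mu)$ and $(v,t)$ be in $\dom h$. By Lemma~\ref{l:E}\ref{l:Eiii}, pointwise on $\Omega$,
\begin{equation}
\label{e:quot}
E(t)-E(\mu)\ge\frac{E(\mu+\alpha(t-\mu))-E(\mu)}{\alpha}\;\downarrow\;-\lambda(\mu)(t-\mu)\quad\text{as }1\ge\alpha\downarrow0.
\end{equation}
In particular, the integral in \eqref{e:VI} is well defined and is at least $\int(E(\mu)-E(t))\,d\pi$. Since also $2\scal{y-q}{v-q}\ge\|q-y\|^2-\|v-y\|^2$, \eqref{e:VI} implies $J(q,\mu)\le J(v,t)$.

Conversely, let $(q,\mu)$ minimize $J$. Comparing with $(q,\mu)+\alpha(v-q,t-\mu)$ and using the convexity of $h$, we obtain
\[
0\le h(v,t)-h(q,\mu)+\frac1\gamma\scal{q-y}{v-q}+\frac{\alpha}{2\gamma}\|v-q\|^2+\int\frac{E(\mu+\alpha(t-\mu))-E(\mu)}{\alpha}\,d\pi.
\]
Then \eqref{e:VI} follows from \eqref{e:quot} by monotone convergence.

\ref{t:fii}--\ref{t:fiv}: Set $\Pi=F+\|\cdot-(x,y)\|^2/(2\gamma)$ and let $(p,q)$ and $\mu$ be as in \ref{t:fii}. For $(v,t)\in\dom h$, Lemma~\ref{l:E}\ref{l:Ei}, \eqref{e:F}, and the strong convexity of $\Pi$ give
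\[
J(v,t)\ge\Pi(x-\gamma u(t),v)\ge\Pi(p,q)+\frac1{2\gamma}\|(x-\gamma u(t),v)-(p,q)\|^2.
\]
Lemma~\ref{l:E}\ref{l:Ei} and the choice of $\mu$ also give $J(q,\mu)\le\Pi(p,q)$. Hence $\min J=J(q,\mu)=\Pi(p,q)$, which proves \ref{t:fii} and \ref{t:fiii}. Finally, \ref{t:fiv} follows from \ref{t:fi} and \ref{t:fiii}.
\end{proof}

The next two examples show how the known formulae fit in Theorem~\ref{t:formula}.

\begin{example}
\label{ex:source}
Let $\Omega$ be a singleton, let $\GG=\R$, write $y=\eta$, and let $h$ be the indicator function of $\menge{(t,t)}{t\ge0}$. Then $F=\persp f$, and \eqref{e:VI} asks for $q=\mu\ge0$ such that $(\eta+\gamma\lambda(\mu)-\mu)(t-\mu)\le0$ for every $t\ge0$. The solution is unique by \eqref{e:prox}. It is $\mu=0$ if and only if $\eta+\gamma f^*(P_{\cdom f^*}(x/\gamma))\le0$. Otherwise it is the strictly positive root of \eqref{e:scalar}, and $\mu\le\eta+\gamma\lambda(0)$ by Lemma~\ref{l:lambda}. This is \cite[Theorem~3.1]{BV23}.
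\end{example}

\begin{example}
\label{ex:nonlinear}
Let $\Omega=\{1,\ldots,m\}$ and $g\in\Gamma_0(\GG)$. For each $i$, let $s_i\colon\GG\to[-\infty,+\infty]$ and assume one of the following:
\begin{enumerate}
\item\label{ex:ni} $-s_i\in\Gamma_0(\GG)$ and $f_i^*\ge0$. Set $C_i=\menge{(v,t)}{0\le t_i\le s_i(v)}$.
\item\label{ex:nii} $0\le s_i\in\Gamma_0(\GG)$, $f_i^*\le0$ on its domain, and $\inf f_i^*<0$. Set $C_i=\menge{(v,t)}{t_i\ge s_i(v)}$.
\end{enumerate}
Suppose that all the $s_i$ are finite and strictly positive at some common point of $\dom g$, and set $h(v,t)=g(v)+\sum_i\iota_{C_i}(v,t)$. Let $C$ be the set on which every $s_i$ takes a value in $\RP$. By \eqref{e:sup}, $\persp{f_i}(x_i,\cdot)$ is nonincreasing on $\RP$ in case \ref{ex:ni} and nondecreasing in case \ref{ex:nii}. Hence, for $y\in C$, the infimum in \eqref{e:F} is attained at $t=(s_i(y))_i$ and
\[
F(x,y)=g(y)+\sum_{i=1}^m\persp{f_i}(x_i,s_i(y)),
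\]
while $F(x,y)=+\infty$ for $y\notin C$. Each term of the sum is convex and lower semicontinuous. In case \ref{ex:ni} this follows from Lemma~\ref{l:exact}, since $s_i$ has a continuous affine majorant. In case \ref{ex:nii} the term is the supremum of $\scal{x_i}{a}-f_i^*(a)s_i(y)$ over the $a$ such that $f_i^*(a)<0$. Thus $F$ is exact.

By Theorem~\ref{t:formula}, \eqref{e:prox} holds for a solution $(q,\mu)$ with $\mu_i=s_i(q)$. Taking $t=(s_i(v))_i$ in \eqref{e:VI} shows that each $\lambda_i(\mu_i)$ is finite and that
\begin{equation}
\label{e:nonlinear}
q\ \text{ minimizes }\ g-\sum_{i=1}^m\lambda_i(\mu_i)s_i+\frac1{2\gamma}\|\cdot-y\|^2\ \text{ over }C.
\end{equation}
For $m=1$ and $g=0$, these are the relations of \cite[Theorem~4.3(i)\&(iii)]{BCS23}, where a convex scaling is first replaced by a nonnegative envelope.
\end{example}

We now turn to the cost of solving \eqref{e:VI}. An \emph{evaluation} is the computation of the pair $(u(t),\lambda(t))$ in \eqref{e:eval} for one $t\in L^2_+$. It amounts to computing the right-hand side of \eqref{e:scalar} once for each base function, and it provides $E(t)$. We assume one of the following.
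\begin{itemize}
\item[(B1)] A function $a\in\XX$ with $a(\omega)\in\partial f_\omega(0)$ is given, together with the values $f_\omega^*(a(\omega))=-f_\omega(0)$, and \eqref{e:growth} holds. We set $b\equiv+\infty$.
\item[(B2)] A strictly positive $b\in L^2$ is given such that $\mu\le b$ for some solution $(q,\mu)$ to \eqref{e:VI}. We set $a=u(b)$.
\end{itemize}
Condition (B2) places no restriction on the base functions and plays the role of the initial interval in a bisection. In both cases, set
\[
w\colon\omega\mapsto\frac{\|x(\omega)-\gamma a(\omega)\|^2}{2\gamma},\qquad
W=\int w\,d\pi=\frac{\|x-\gamma a\|^2}{2\gamma},\qquad\theta=E-\ell_a,
\]
and
\begin{equation}
\label{e:K}
K(v,t)=\begin{cases}
h(v,t)+\dfrac1{2\gamma}\|v-y\|^2+\displaystyle\int\ell_a(t)\,d\pi,&\text{if }0\le t\le b;\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
By Lemma~\ref{l:E}\ref{l:Eiv}, $0\le\theta(t)\le w$ when $0\le t\le b$. Hence $K$ is a proper convex function and
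\begin{equation}
\label{e:KJ}
K\le J=K+\int\theta(t)\,d\pi\le K+W\quad\text{on }\dom K.
\end{equation}
In particular, $\inf K$ is finite. If $W=0$, then $J=K$ on $\dom K$ and no further evaluation is needed to find $(q,\mu)$. We therefore suppose that $W>0$.

\begin{algorithm}
\label{a:main}
Let $\varepsilon\in\left]0,1\right]$, and set $\delta=\varepsilon^2/9$ and $N=\lceil7\ln(3/\varepsilon)\rceil+1$.
\begin{itemize}
\item[1.] Let $t_0$ be given by Lemma~\ref{l:start} for $D=\menge{t}{(\exists\,v\in\GG)\ K(v,t)\le\inf K+W}$, and set $c=\min\{b,t_0/\delta\}$.
\item[2.] For $n=0,\ldots,N-1$, do the following.
\begin{itemize}
\item[(a)] For each $\omega$, let $M_n(\omega)$ be the grid \eqref{e:grid} built from $c(\omega),t_0(\omega),\ldots,t_n(\omega)$, with $M_n(\omega)=\{0\}$ if $t_0(\omega)=0$. Compute $\theta_\omega$ at its new points.
\item[(b)] Let $\psi_{n,\omega}$ be the piecewise affine interpolant of $\theta_\omega$ on $M_n(\omega)$, extended by the constant $\theta_\omega(c(\omega))$ to the right of $c(\omega)$.
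\item[(c)] Let $(v_{n+1},t_{n+1})$ minimize $\Psi_n\colon(v,t)\mapsto K(v,t)+\int\psi_n(t)\,d\pi$ to within $\delta W$.
\end{itemize}
\item[3.] Return $(x-\gamma u(t_N),v_N)$.
\end{itemize}
\end{algorithm}

\begin{theorem}
\label{t:main}
Suppose that {\normalfont(B1)} or {\normalfont(B2)} holds. Then Algorithm~\ref{a:main} is well defined, it uses at most $800\ln(3/\varepsilon)$ evaluations, and
\begin{equation}
\label{e:error}
\big\|(x-\gamma u(t_N),v_N)-\prox_{\gamma F}(x,y)\big\|\le\varepsilon\|x-\gamma a\|.
\end{equation}
\end{theorem}
\begin{proof}
Fix a solution $(q,\mu)$ to \eqref{e:VI} with $\mu\le b$.

\emph{The algorithm is well defined.} By \eqref{e:KJ}, $K(q,\mu)\le\min J\le\inf K+W$, so the convex set $D$ contains $\mu$. Under (B2), $D$ is bounded by $\|b\|$. Under (B1), if $K(v,t)\le\inf K+W$, then $J(v,t)\le\min J+2W$. Hence $\|v-q\|^2\le4\gamma W$ by Theorem~\ref{t:formula}\ref{t:fiii}, and $D$ is bounded by \eqref{e:growth}. Thus Lemma~\ref{l:start} applies. Since $t_0\le c$, Lemma~\ref{l:grid} applies wherever $t_0>0$.

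For every dyadic rational $s$, the set $\menge{\omega}{s\in M_n(\omega)}$ is measurable. By enumerating the dyadic rationals and padding with zeros, we can therefore list the new points of step $n\ge1$ as $78$ measurable functions with values between $0$ and $c$. These functions belong to $L^2_+$. Likewise, the points of step $0$ form at most $2+26\log_2(8/\delta)$ such functions. It follows that $\psi_n(t)$ is measurable for every $t\in L^2_+$. As $0\le\psi_n(t)\le w$, $\inf\Psi_n$ is finite and step 2(c) can be carried out.

\emph{Number of evaluations.} Set $\Lambda=\ln(3/\varepsilon)>1$, so that $\ln(1/\delta)=2\Lambda$. Counting those at $b$ and $t_N$, the number of evaluations is at most
\[
4+26\log_2(8/\delta)+78(N-1)\le82+76\Lambda+78(7\Lambda+1)\le800\Lambda.
\]

\emph{Truncation.} For $s\ge0$, set $\psi_\omega(s)=\theta_\omega(\min\{s,c(\omega)\})$, and set $\Psi(v,t)=K(v,t)+\int\psi(t)\,d\pi$. By Lemma~\ref{l:E}\ref{l:Eiii}--\ref{l:Eiv}, $\psi_\omega$ is convex, $0\le\psi_\omega\le w(\omega)$, and $\theta_\omega(s)\le\psi_\omega(s)$ for $s\le b(\omega)$. By convexity, $\psi_\omega\le\psi_{n,\omega}$. Hence
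\begin{equation}
\label{e:order}
J\le\Psi\le\Psi_n\quad\text{on }\dom K.
\end{equation}
Outside $\{\delta\mu>t_0\}$ we have $\mu\le c$, and thus $\psi(\mu)=\theta(\mu)$. Since $\mu\in D$, \eqref{e:start} yields
\begin{equation}
\label{e:trunc}
\Psi(q,\mu)\le\min J+5\delta W.
\end{equation}

\emph{Contraction.} Let $v_0$ satisfy $K(v_0,t_0)\le\inf K+W$. Set $(\bar v_0,\bar t_0)=(v_0,t_0)$ and
\[
(\bar v_{n+1},\bar t_{n+1})=\tfrac12(\bar v_n,\bar t_n)+\tfrac12(v_{n+1},t_{n+1}).
\]
Let $\zeta_{n,\omega}$ be defined from $t_0(\omega),\ldots,t_n(\omega)$ by the recursion of Lemma~\ref{l:grid}. Its mean is $\bar t_n(\omega)$. We measure progress by
\[
\Delta_n=K(\bar v_n,\bar t_n)+\int_\Omega\Big(\int\psi_\omega\,d\zeta_{n,\omega}\Big)d\pi(\omega)-\Psi(q,\mu).
\]
Then $\Delta_0\le2W$ and, by convexity of $K$,
\begin{equation}
\label{e:rec1}
\Delta_{n+1}\le\tfrac12\Delta_n+\tfrac12\big(\Psi(v_{n+1},t_{n+1})-\Psi(q,\mu)\big).
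\end{equation}
Set $\xi=(\bar t_n+\mu)/2$. We claim that, for almost every $\omega$,
\begin{equation}
\label{e:key}
\psi_{n,\omega}(\xi(\omega))\le\frac12\int\psi_\omega\,d\zeta_{n,\omega}+\frac12\psi_\omega(\mu(\omega)).
\end{equation}
The right-hand side is $\int\psi_\omega\,d\zeta$ for the measure $\zeta=(\zeta_{n,\omega}+\mathsf d_{\mu(\omega)})/2$, whose mean is $\xi(\omega)$. If $\xi(\omega)\ge c(\omega)$, which covers the case $t_0(\omega)=0$, then $\psi_{n,\omega}$ and $\psi_\omega$ agree at $\xi(\omega)$ and \eqref{e:key} is Jensen's inequality. Otherwise $\xi(\omega)\in[\alpha,\beta]$ for two consecutive points $\alpha<\beta$ of $M_n(\omega)$. For $k\in[\alpha,\beta]$, Lemma~\ref{l:grid}\ref{l:gridii} gives
\[
\int|s-k|\,d\zeta(s)\ge\frac12\int|s-k|\,d\zeta_{n,\omega}(s)\ge\beta-\alpha,
\]
and \eqref{e:key} follows from Lemma~\ref{l:jensen}.

Now \eqref{e:order}, step 2(c), the convexity of $K$, and \eqref{e:key} give
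\begin{equation}
\label{e:rec2}
\Psi(v_{n+1},t_{n+1})\le\Psi_n\Big(\frac{\bar v_n+q}{2},\xi\Big)+\delta W\le\Psi(q,\mu)+\frac12\Delta_n+\delta W.
\end{equation}
Inserting \eqref{e:rec2} in \eqref{e:rec1}, we get $\Delta_{n+1}\le\frac34\Delta_n+\frac12\delta W$, and hence $\Delta_n\le2W(3/4)^n+2\delta W$.

\emph{Conclusion.} Since $7\ln(4/3)>2$, we have $(3/4)^{N-1}\le\delta$ and $\Delta_{N-1}\le4\delta W$. By \eqref{e:order}, \eqref{e:rec2}, and \eqref{e:trunc},
\[
J(v_N,t_N)\le\Psi(q,\mu)+3\delta W\le\min J+8\delta W.
\]
By Theorem~\ref{t:formula}\ref{t:fiii}, the square of the left-hand side of \eqref{e:error} is at most $16\gamma\delta W=8\delta\|x-\gamma a\|^2$, and $8\delta\le\varepsilon^2$.
\end{proof}

\begin{remark}
Solving a separable problem through successively refined piecewise affine models is a classical idea; see \cite{BY11,HS90}. What makes the present rate independent of $\Omega$ and $h$ is \eqref{e:key}. It holds at each $\omega$ for every possible value of the unknown $\mu(\omega)$, and it has no error term to be summed over $\Omega$. The price is step 2(c), which requires minimizing $h$ plus a quadratic and a separable piecewise affine function, and may be harder than computing $\prox_h$. Step~1 involves only $K$ and $w$. We have not tried to reduce the constant $800$.
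\end{remark}

For the functions in \eqref{e:model}, the two theorems take the following form. Since $\persp f=+\infty$ at negative scales, requiring $\dom g\subset L^2_+$ is no loss of generality.

\begin{proposition}
\label{p:linear}
Let $g\in\Gamma_0(L^2)$ satisfy $\dom g\subset L^2_+$, let $F$ be the second function in \eqref{e:model}, and let $(x,\eta)\in\XX\times L^2$. Then the following hold:
\begin{enumerate}
\item\label{p:li} $\prox_{\gamma F}(x,\eta)=(x-\gamma u(\mu),\mu)$, where $\mu$ is the unique point of $\dom g$ such that
\begin{equation}
\label{e:VIg}
(\forall t\in\dom g)\quad\int\big(\eta+\gamma\lambda(\mu)-\mu\big)(t-\mu)\,d\pi+\gamma g(\mu)\le\gamma g(t).
\end{equation}
\item\label{p:lii} If $\lambda(\mu)\in L^2$, then \eqref{e:VIg} is equivalent to
\begin{equation}
\label{e:fixed}
\mu=\prox_{\gamma g}\big(\eta+\gamma\lambda(\mu)\big).
\end{equation}
This is the case when $\Omega$ is finite and $\dom g$ contains a strictly positive vector.
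\item\label{p:liii} If $f_\omega\ge f_\omega(0)=0$ for every $\omega$, then, for every $\varepsilon\in\left]0,1\right]$, $\prox_{\gamma F}(x,\eta)$ is obtained to within $\varepsilon\|x\|$ with at most $800\ln(3/\varepsilon)$ evaluations.
\item\label{p:liv} If $\Omega=\{1,\ldots,m\}$, then, for arbitrary $f_1,\ldots,f_m\in\Gamma_0(\Hi)$, two evaluations provide a vector $b$ satisfying {\normalfont(B2)}. Namely, $b_i=t_i'+r+1$, where
\[
t'=\prox_{\gamma g}\big(\eta+\gamma\lambda(\mathbf 1)\big)\quad\text{and}\quad r=\Big(2\gamma\sum_{i=1}^m\big(E_i(t_i')-E_i(1)+\lambda_i(1)(t_i'-1)\big)\Big)^{1/2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\GG=L^2$, $y=\eta$, and $h(v,t)=g(t)+\iota_{\{0\}}(v-t)$. Then \eqref{e:growth} holds and \eqref{e:VI} becomes \eqref{e:VIg}.

\ref{p:li}: This is Theorem~\ref{t:formula}. Uniqueness follows from \eqref{e:prox}, since $q=\mu$.

\ref{p:lii}: If $\lambda(\mu)\in L^2$, \eqref{e:VIg} says that $\eta+\gamma\lambda(\mu)-\mu\in\gamma\partial g(\mu)$. If $\Omega$ is finite and $\lambda_i(\mu_i)=+\infty$, then $\mu_i=0$, and \eqref{e:VIg} fails for a strictly positive $t$.

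\ref{p:liii}: Apply Theorem~\ref{t:main} under (B1) with $a=0$.

\ref{p:liv}: Let $J^-$ be obtained from $t\mapsto J(t,t)$ by replacing each $E_i$ by its tangent at $1$. Then $J^-$ is a minorant whose minimizer is $t'$. By Theorem~\ref{t:formula}\ref{t:fiii}, $\|t'-\mu\|^2\le2\gamma(J(t',t')-J^-(t'))=r^2$.
\end{proof}

To compare Theorem~\ref{t:main} with the uncoupled case, we check that a logarithmic number of evaluations is already necessary for \eqref{e:scalar}. The proof is a standard resisting oracle argument \cite{NY83}. It concerns evaluations as defined above, and not calls to $\prox_{tf^*}$ at points other than $x/\gamma$.

\begin{proposition}
\label{p:lower}
Let $\Hi=\R$, $\gamma=1$, and $(x,\eta)=(2,1/2)$. There exists $\sigma\in\left]0,1\right[$ such that every deterministic method which accesses $f$ through $k$ evaluations makes an error of at least $\sigma^{k+1}$ on $\prox_{\persp f}(x,\eta)$ for some $f\in\Gamma_0(\R)$ with $f\ge f(0)=0$.
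\end{proposition}
\begin{proof}
We take $f=\varphi^*$, where $\varphi$ is convex, of class $C^2$, and equal to $s\mapsto s^2/2$ outside $I=[1/2,3/2]$. On $I$, we have $\varphi\in[1/8,9/8]$ and $\varphi'\in I$. By Example~\ref{ex:source}, $\prox_{\persp f}(x,\eta)=(2-s_\varphi,\mu_\varphi)$, where $\mu_\varphi=1/2+\varphi(s_\varphi)$ and $s_\varphi$ is the unique solution to
\[
T_\varphi(s):=s+\big(1/2+\varphi(s)\big)\varphi'(s)=2.
\]
At the points of $I$ where $\varphi''=1$, we have $T_\varphi'\in[15/8,39/8]$. Call $\varphi$ \emph{$r$-free} if $[s_\varphi-r,s_\varphi+r]\subset I$ and $\varphi''=1$ on this interval. The function $s\mapsto s^2/2$ is $1/2$-free.

Fix $\kappa\in\left]0,1/4\right]$ and a smooth $\vartheta$, supported in $[-1,1]$, such that $|\vartheta''|\le1$ and $\vartheta(s)=\kappa s$ for $|s|\le1/2$. For an $r$-free $\varphi$, set $\hat\varphi=\varphi+r^2\vartheta((\cdot-s_\varphi)/r)$. Then $\hat\varphi$ is in the same class, $\hat\varphi''=1$ within $r/2$ of $s_\varphi$, and $T_{\hat\varphi}(s_\varphi)-2=\kappa r\mu_\varphi\in[5\kappa r/8,13\kappa r/8]$. Hence
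\begin{equation}
\label{e:sep}
\kappa r/8\le s_\varphi-s_{\hat\varphi}\le\kappa r\quad\text{and}\quad\mu_\varphi-\mu_{\hat\varphi}=\hat\varphi(s_\varphi)-\hat\varphi(s_{\hat\varphi})\ge\kappa r/16,
\end{equation}
and both functions are $r/4$-free.

Given a query $t\ge0$, choose $\phi\in\{\varphi,\hat\varphi\}$ with $|t-\mu_\phi|\ge\kappa r/32$, and set $r'=\kappa r/256$. Within $r'$ of $s_\phi$, the map $s\mapsto(2-s)/\phi'(s)$ is $8$-Lipschitz. Since it sends $s_\phi$ to $\mu_\phi$ and $\prox_{t\phi}2$ to $t$, we have $|\prox_{t\phi}2-s_\phi|\ge r'$. Answer the query according to $\phi$ and continue with $(\phi,r')$ in place of $(\varphi,r)$. Later modifications change neither $\phi$ nor $\phi'$ outside $\left]s_\phi-r',s_\phi+r'\right[$, so they preserve the answers already given. After $k$ queries, $r=(\kappa/256)^k/2$ and both $\varphi$ and $\hat\varphi$ agree with all the answers. By \eqref{e:sep}, the error is at least $\kappa r/16$ for one of them, and we may take $\sigma=\kappa/256$.
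\end{proof}

\section{Examples}
\label{sec:4}
In each of the following examples the scales are coupled, so that the proximity operator cannot be obtained by applying \cite{BCS23} or \cite{BV23} term by term.

\begin{example}
Let $\Omega$ be a bounded open subset of space-time with the Lebesgue measure, and let $f\in\Gamma_0(\R^d)$ be a transport cost with $f\ge f(0)=0$. The action of a momentum $x$ and a density $\eta$, with a penalty on the density, is
\[
F(x,\eta)=\int_\Omega\persp f\big(x(\omega),\eta(\omega)\big)\,d\omega+g(\eta),
\]
where $g$ is as in Proposition~\ref{p:linear}. For instance, $g$ may combine a mass constraint, a capacity constraint, and a total variation term. By Proposition~\ref{p:linear}\ref{p:liii}, $800\ln(3/\varepsilon)$ evaluations give $\prox_{\gamma F}(x,\eta)$ to within $\varepsilon\|x\|$. The same bound holds for every discretization of the form \eqref{e:model}, however fine.

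For the cost $f=\|\cdot\|^2/2$ of \cite{BB00}, we have $u(t)=x/(\gamma+t)$. If $x\in L^4(\Omega;\R^d)$, then $\lambda(\mu)\in L^2$ and \eqref{e:fixed} gives
\[
\prox_{\gamma F}(x,\eta)=\Big(\frac{\mu x}{\gamma+\mu},\mu\Big),\quad\text{where}\quad\mu=\prox_{\gamma g}\Big(\eta+\frac{\gamma\|x(\cdot)\|^2}{2(\gamma+\mu)^2}\Big).
\]
\end{example}

\begin{example}
Let $\Omega$ be the set of edges of a finite graph with vertex set $V$, let $\GG=\R^V$, and let $g$ be the indicator function of the probability simplex. For an edge $i=\{j,k\}$, let $s_i(y)=\int_0^1y_j^{1-\alpha}y_k^\alpha\,d\alpha$ be the logarithmic mean if $y_j,y_k\ge0$, and let $s_i(y)=-\infty$ otherwise. Let $f_i\in\Gamma_0(\Hi)$ satisfy $f_i\ge f_i(0)=0$, and set
\[
F(x,y)=g(y)+\sum_{i\in\Omega}\persp{f_i}(x_i,s_i(y)).
\]
For quadratic $f_i$, actions of this type underlie the transport distances of \cite{Maas11}. Since $f_i^*\ge0$ and $-s_i\in\Gamma_0(\GG)$, we are in case \ref{ex:ni} of Example~\ref{ex:nonlinear}, and $\prox_{\gamma F}$ is described by \eqref{e:prox} and \eqref{e:nonlinear}. Condition (B1) holds with $a=0$. Hence the accuracy $\varepsilon\|x\|$ is reached with at most $800\ln(3/\varepsilon)$ calls per edge, on every graph and even if the solution vanishes at some vertices.
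\end{example}

\begin{example}
Let $f\colon\R^n\to\R\colon\xi\mapsto\ln\sum_{k=1}^ne^{\xi_k}$, let $P\subset\RP^m$ be a polyhedron containing a strictly positive vector, and set
\[
F(x,\eta)=\sum_{i=1}^m\persp f(x_i,\eta_i)+\iota_P(\eta).
\]
This is a sum of log-sum penalties whose temperatures satisfy linear constraints. By \cite[Example~4.4]{BV23}, $u_i(0)$ is the projection of $x_i/\gamma$ onto the probability simplex and, for $t>0$,
\[
u_i(t)=\Big(\frac t\gamma\mathsf W_0\Big(\frac\gamma te^{x_{ik}/t-1-\kappa_i}\Big)\Big)_{1\le k\le n},
\]
where $\mathsf W_0$ is the principal branch of the Lambert function and $\kappa_i\in\R$ makes the entries add up to $1$. Proposition~\ref{p:linear} gives $\prox_{\gamma F}(x,\eta)=(x-\gamma u(\mu),\mu)$, where
\[
\mu=P_P\Big(\Big(\eta_i+\gamma\sum_{k=1}^nu_{ik}(\mu_i)\ln u_{ik}(\mu_i)\Big)_{1\le i\le m}\Big).
\]
Condition (B1) holds with $a_i=\nabla f(0)=(1/n,\ldots,1/n)$. Step 2(c) is then a convex quadratic program with $2m$ variables and $O(m\ln(3/\varepsilon))$ constraints besides those of $P$. Its size does not depend on $n$, and the number of such programs depends on $\varepsilon$ only.
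\end{example}

\section{Conclusions}
We have extended the formula of \cite{BV23}, and those of \cite{BCS23}, to finitely or infinitely many perspective functions with convexly coupled scales. Given a subgradient of each base function at the origin together with \eqref{e:growth}, or an upper bound on the optimal scales, the proximity operator is computed with a number of evaluations which depends only on the relative accuracy. This number has the same logarithmic order as for a single scalar equation. Lowering the constant, and finding fast solvers for the auxiliary problems under particular couplings, are left open.

\end{document}
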